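# A Short Convergence Proof for the Distributed Dynamic ADMM under an Explicit Gain Condition

Claude

*Autonomous unpublished manuscript*

## 1 Abstract

Rahman and Qu proposed a continuous-time distributed ADMM that steers dynamic agents, such as electric vehicles (EVs), to the solution of a linearly constrained convex problem. This note gives a short, self-contained proof of their convergence theorem. The agents are input-to-state stable, track convergent inputs, and satisfy a dissipation inequality. For convex costs with Lipschitz gradients, constant weights and any constant delay, we prove global convergence to one primal-dual solution whenever a minimizer exists and an explicit gain condition holds. For locally Lipschitz gradients, sufficiently small step sizes give convergence from any prescribed bounded set. The original proof assumes Lipschitz gradients and an unspecified gain condition, although its theorem statement omits them. An example shows that neither can be dropped from the global result.

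## 2 Introduction

EVs can support a distribution grid by charging and discharging on request, but the algorithm that coordinates them has to account for their dynamics. The authors in [1] designed an Alternating Direction Method of Multipliers (ADMM) for this purpose and stated that it converges globally. Their argument expands the derivative of a Lyapunov functional term by term and then invokes a negative definiteness lemma for small step sizes and large gains. That lemma is not proved, and it fails for general convex costs, for example for zero costs. A related algorithm appears in [2]. We did not have its full text, so our comparisons are with [1]. The authors in [3] and [4] treated primal-dual flows without strict convexity, but with no agent dynamics or delay in the loop. The authors in [5] derived gain bounds for optimization algorithms in feedback with exponentially stable plants.

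Our proof needs no negative definiteness. One skew-symmetric matrix cancels all the multiplier terms, and one line of convexity controls the cost. The limit is then identified by the fact that a bounded function with constant derivative is constant. The functional is that of [1], with two weights adjusted. The convexity estimate is a variant of the Baillon–Haddad inequality [6]. Passing to limit solutions is LaSalle's idea [7], the constant-derivative argument is also used in [4], and the comparison of two limits is Opial's [8]. None of these results is invoked: beyond elementary calculus and the existence theory of differential equations, we use only the Arzelà–Ascoli theorem.

Section 3 recalls the optimality conditions. Section 4 states the algorithm and the theorem. Section 5 shows that the theorem is false without its provisos, and Section 6 concludes. The proof is in the Appendix.

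## 3 ADMM and Its Optimality Conditions: An Overview

Consider the problem

$$\min_{y,z}\ f(y)\qquad\text{s.t.}\qquad z=Ey,\quad Az=b, \tag{1}$$

where $f$ is convex and differentiable. For a positive diagonal matrix $D$, write $\|v\|_D^2=v^TDv$. ADMM seeks a saddle point of the augmented Lagrangian

$$f(y)+\lambda^TD(Ey-z)+\mu^T(Az-b)+\tfrac12\|Ey-z\|_D^2. \tag{2}$$

We call $s^*=(y^*,z^*,\lambda^*,\mu^*)$ a *KKT point* if

$$z^*=Ey^*,\qquad Az^*=b,\qquad D\lambda^*=A^T\mu^*,\qquad \nabla f(y^*)+E^TD\lambda^*=0. \tag{3}$$

By convexity, a feasible $y^*$ is optimal exactly when $\nabla f(y^*)$ is orthogonal to $\ker AE$, that is, when it lies in the range of $E^TA^T$. Hence the solutions of (1) are precisely the primal parts of the KKT points.

## 4 The Distributed Multi-Agent Networked ADMM

### 4.1 Networked Multi-Agent System

Agents $1,\dots,N$ communicate over an undirected graph with neighbor sets $\mathcal N_i\ni i$. For $j\in\mathcal N_i$, agent $j$ holds a copy $z_{ij}$ of the output $y_i$, with a constant weight $d_{ij}>0$. The network problem is (1) with

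$$f(y)=\sum_i f_i(y_i),\qquad (Ey)_{ij}=y_i,\qquad (Az)_i=\sum_{j\in\mathcal N_i}A_{ij}z_{ji},\qquad (Dz)_{ij}=d_{ij}z_{ij}.$$

The theorem in [1] has $b=0$. Under a local feedback $\mathcal U_i$, agent $i$ evolves as

$$\dot x_i=F_i(x_i)+G_i(x_i)\,[\,\mathcal U_i(x_i)+\omega_i\,],\qquad y_i=H_i(x_i), \tag{4}$$

where all four maps are continuous. Given constant matrices $C_{i1},\dots,C_{ir_i}$, define

$$\epsilon_{il}=\omega_i-C_{il}x_i,\qquad \|\epsilon_i\|^2=\sum_{l=1}^{r_i}\|\epsilon_{il}\|^2,\qquad \xi_i=y_i+\sum_{l=1}^{r_i}\epsilon_{il}. \tag{5}$$

### 4.2 Distributed Dynamic ADMM

We make the following assumptions, taken from [1].

(i) Each $f_i$ is convex and differentiable, and (1) has a solution.

(ii) System (4) is input-to-state stable, and $\omega_i\to c$ implies $y_i\to c$ for every constant $c$.

(iii) There are $k_i>0$ and a continuously differentiable function $V_i(x_i,\omega_i)\ge0$ whose derivative along (4) satisfies

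$$\dot V_i\le-k_i\|\epsilon_i\|^2+(\xi_i-\omega_i)^T\dot\omega_i. \tag{6}$$

Inequality (6) is [1, Eq. (14)]. The undefined symbol $v_i$ there is read as $\omega_i$, as the computation in the appendix of [1] requires. We ask only that $V_i$ be nonnegative, where [1] asks for positive definiteness.

Fix gains $\alpha_i,w_i>0$ and a delay $\delta\ge0$, and put $z^-(t)=z(t-\delta)$. The algorithm, whose error form is [1, Eq. (13)], is

$$\dot\omega_i=-\alpha_i\Big[\nabla f_i(y_i)+\sum_{j\in\mathcal N_i}d_{ij}\big(\lambda_{ij}+\xi_i-z_{ij}^-\big)\Big], \tag{7a}$$

$$\dot z_{ij}=\alpha_j\big[d_{ij}(\lambda_{ij}+\xi_i-z_{ij})-A_{ji}^T\mu_j\big], \tag{7b}$$

$$\dot\lambda_{ij}=d_{ij}(\xi_i-z_{ij}), \tag{7c}$$

$$\dot\mu_i=w_i(Az-b)_i. \tag{7d}$$

Write $s=(\omega,z,\lambda,\mu)$. Initial data consist of $x(0)$, $s(0)$ and a continuous history of $z$ on $[-\delta,0]$.

**Theorem 1:** *Assume (i)–(iii).*

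*(a) Suppose that each $\nabla f_i$ is $L_i$-Lipschitz and that*

$$\alpha_i\,r_i\,L_i<4k_i\qquad\text{for all } i. \tag{8}$$

*Then, for any initial data, every maximal solution of (4), (7) is bounded and exists for all $t\ge0$. The state $s(t)$ converges to a KKT point $(y^*,z^*,\lambda^*,\mu^*)$, and $y_i$, $\xi_i$ and all $C_{il}x_i$ converge to $y_i^*$. In particular, the outputs converge to an optimal solution of (1).*

*(b) Suppose that the gradients are only locally Lipschitz. Then, for each bounded set of initial data, the same conclusions hold on that set once all $\alpha_i$ are multiplied by a sufficiently small common factor.*

Neither the minimizer nor the multipliers need be unique. The Lipschitz bound in (a) is assumed in the appendix of [1], and (8) makes explicit the gain proviso of [1, Lemma 1]. Nothing is lost in making it explicit: for $f_i=\frac{L_i}{2}\|y_i\|^2$ and $y^*=0$, the quadratic form in that lemma is negative definite exactly when (8) holds.

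The proof is given in the Appendix and does not use the next section.

## 5 Dynamic ADMM Application: Why the Provisos Are Needed

Take one agent, with $d_{11}=A_{11}=w_1=1$ and $b=0$, so that $y^*=0$. Give it the state $x=(p,q)$ and the dynamics

$$\dot p=\kappa(\omega-p),\qquad \dot q=\kappa(\omega-p-q),\qquad y=p-2q, \tag{9}$$

where $\kappa>0$. This stable linear system has unit static gain, so (ii) holds.

Let $C_1x=p$, $C_2x=y$ and $e=\omega-p$. Then $\epsilon=(e,\,e+2q)$ and $\xi-\omega=e$. For $V=\frac12(e^2+q^2)$ we have

$$\dot V-e\dot\omega=-\kappa(e^2-eq+q^2)=-\tfrac{\kappa}{12}\big[\|\epsilon\|^2+2e^2+8(e-q)^2\big].$$

Thus (iii) holds with $k=\kappa/12$.

**Proposition 1:** *Fix any $\alpha,\kappa>0$ and $\delta\ge0$. Let $f(y)=Ly^2/2$ with $L$ sufficiently large, or let $f(y)=y^4/4$. Then (7), (9) has a solution whose output is positive and grows at least exponentially for as long as it exists.*

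*Proof.* Put $\eta=(p,q,z,\lambda,\mu)$. Since $\dot y=\kappa(p+2q-\omega)$, both $\omega$ and $\xi$ are linear in $(\eta,\dot y)$. Hence there is $K\ge1$, independent of $f$, such that

$$\|\dot\eta\|\le K(\|\eta\|+|\dot y|),\qquad \ddot y\ge\alpha\kappa f'(y)-K(\|\eta\|+|\dot y|+|z^-|). \tag{10}$$

For either cost there is $y_0>0$ with $\alpha\kappa f'(y)\ge10K^2y$ for all $y\ge y_0$. Start from $\eta=(y_0,0,0,0,0)$ with zero history, and take $\omega(0)$ so negative that

$$\|\eta\|<2Ky<\dot y .$$

While these two inequalities hold, $y$ increases, so $y\ge y_0$ and $|z^-|\le2Ky$. Then (10) gives

$$\|\dot\eta\|\le2K\dot y,\qquad \frac{d}{dt}(\dot y-2Ky)\ge-5K(\dot y-2Ky).$$

So neither inequality can fail, and $y(t)\ge y_0\exp(2Kt)$. ∎

The quadratic cost shows that some gain condition is needed. The quartic cost shows that, with locally Lipschitz gradients, there may be no step size that gives global convergence.

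**Remark:** The function $V$ above is positive definite in the tracking errors $\epsilon$. Joint positive definiteness in $(x,\omega)$ cannot be required instead, because it contradicts (ii) and (iii). Indeed, $\dot\omega$ is arbitrary in (6), so $\nabla_\omega V=\xi-\omega$, which is affine in $\omega$ with constant slope. Start at a zero of $V$ and move $\omega$ to any other value $c$ in $n$ equal jumps $h$. Before each jump, wait until $\|\xi-\omega\|\le\|h\|$. This happens because, under a constant input, $y\to\omega$ and $\epsilon$ is square integrable. Waiting does not increase $V$, and each jump adds $O(n^{-2})$, so $V$ ends at $O(1/n)$. By (ii), $x$ stays in a compact set independent of $n$. Hence $V(\cdot,c)$ has a zero for every $c$.

## 6 Conclusion

Under (i)–(iii), with Lipschitz gradients and the gain condition (8), the dynamic ADMM of [1] converges globally to a single primal-dual solution. One energy inequality and a look at limit solutions suffice, with no strict convexity, rank condition or bound on the constant delay. With locally Lipschitz gradients, the result holds on bounded sets of initial data for small step sizes. The statement printed in [1], if read without the provisos in its appendix, is false.

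## References

[1] T. Rahman and Z. Qu, "Autonomous intelligent charging/discharging of electric vehicles using distributed multi-agent ADMM framework for grid ancillary services," manuscript, October 2020.

[2] T. Rahman, Y. Xu, and Z. Qu, "Continuous-domain real-time distributed ADMM algorithm for aggregator scheduling and voltage stability in distribution network," *IEEE Transactions on Automation Science and Engineering*, vol. 19, no. 1, 2022.

[3] H. Zhang, J. Wei, P. Yi, and X. Hu, "Projected primal-dual gradient flow of augmented Lagrangian with application to distributed maximization of the algebraic connectivity of a network," *Automatica*, vol. 98, pp. 34–41, 2018.

[4] S. Yamashita, T. Hatanaka, J. Yamauchi, and M. Fujita, "Passivity-based generalization of primal-dual dynamics for non-strictly convex cost functions," arXiv:1811.08640, 2018.

[5] A. Hauswirth, S. Bolognani, G. Hug, and F. Dörfler, "Timescale separation in autonomous optimization," arXiv:1905.06291, 2019.

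[6] J.-B. Baillon and G. Haddad, "Quelques propriétés des opérateurs angle-bornés et $n$-cycliquement monotones," *Israel Journal of Mathematics*, vol. 26, pp. 137–150, 1977.

[7] J. P. LaSalle, "Some extensions of Liapunov's second method," *IRE Transactions on Circuit Theory*, vol. 7, no. 4, pp. 520–527, 1960.

[8] Z. Opial, "Weak convergence of the sequence of successive approximations for nonexpansive mappings," *Bulletin of the American Mathematical Society*, vol. 73, pp. 591–597, 1967.

## A Appendix

Fix any KKT point $s^*$, and write $\tilde s=s-s^*$ and $\tilde\xi=\xi-y^*$. Subtract from each cost its tangent at $y_i^*$:

$$B_i(v)=f_i(v)-f_i(y_i^*)-\nabla f_i(y_i^*)^T(v-y_i^*),\qquad B(y)=\sum_iB_i(y_i).$$

We use two properties.

- $B_i$ is convex and nonnegative, and it vanishes at $y_i^*$. Every zero is a minimum, so $\nabla B_i=0$ there.
- Integrating the Lipschitz bound along a segment gives $B_i(v+h)\le B_i(v)+\nabla B_i(v)^Th+\frac{L_i}{2}\|h\|^2$.

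**Lemma 1:** *If $\nabla f_i$ is $L_i$-Lipschitz, then*

$$B_i\Big(\frac{y_i+\xi_i}{2}\Big)\le\tilde\xi_i^T\nabla B_i(y_i)+\frac{r_iL_i}{4}\|\epsilon_i\|^2. \tag{11}$$

*Proof.* Drop the index, and put $h=(\xi-y)/2$ and $g=\nabla B(y)$. The second property at $y$, convexity, and the second property at $y^*$ give in turn

$$B(y+h)\le B(y)+g^Th+\tfrac L2\|h\|^2\le B(y^*-h)+g^T\tilde\xi+\tfrac L2\|h\|^2\le g^T\tilde\xi+L\|h\|^2 .$$

Finally, $4\|h\|^2\le r\|\epsilon\|^2$ by Cauchy–Schwarz. ∎

### Proof of Theorem 1(a)

**Step 1: Energy.** Let $M$ be diagonal, with entries $1/\alpha_i$, $1/\alpha_j$, $1$, $1/w_i$ on $\omega_i$, $z_{ij}$, $\lambda_{ij}$, $\mu_i$ respectively. Put $\sigma=(\tilde\xi,\tilde z,\tilde\lambda,\tilde\mu)$. By (3), the algorithm reads

$$M\dot s=\begin{bmatrix}0&0&-E^TD&0\\0&0&D&-A^T\\DE&-D&0&0\\0&A&0&0\end{bmatrix}\sigma+\begin{bmatrix}-\nabla B(y)-E^TD(E\tilde\xi-\tilde z^-)\\ D(E\tilde\xi-\tilde z)\\0\\0\end{bmatrix}. \tag{12}$$

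Define

$$W=\sum_i\frac{V_i}{\alpha_i}+\frac12\|\tilde s\|_M^2+\frac12\int_{t-\delta}^t\|\tilde z(\tau)\|_D^2\,d\tau . \tag{13}$$

Since $(\xi_i-\omega_i)+\tilde\omega_i=\tilde\xi_i$, inequality (6) gives

$$\dot W\le-\sum_i\frac{k_i}{\alpha_i}\|\epsilon_i\|^2+\sigma^TM\dot s+\tfrac12\|\tilde z\|_D^2-\tfrac12\|\tilde z^-\|_D^2 .$$

The matrix in (12) is skew-symmetric, so

$$\sigma^TM\dot s=-\tilde\xi^T\nabla B(y)-\|E\tilde\xi\|_D^2+(E\tilde\xi)^TD(\tilde z+\tilde z^-)-\|\tilde z\|_D^2 .$$

The terms containing $D$ add up to two negative squares. With Lemma 1 we obtain $\dot W\le-R$, where

$$R=\sum_i\Big[\Big(\frac{k_i}{\alpha_i}-\frac{r_iL_i}{4}\Big)\|\epsilon_i\|^2+B_i\Big(\frac{y_i+\xi_i}{2}\Big)\Big]+\tfrac12\|E\xi-z\|_D^2+\tfrac12\|E\xi-z^-\|_D^2 . \tag{14}$$

By (8), every term of $R$ is nonnegative. So $W$ is nonincreasing and $s$ is bounded, and then $x$ is bounded by (ii). The solution therefore exists for all $t\ge0$, $W$ converges, and $\int_0^\infty R\,dt<\infty$.

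**Step 2: Limit solutions.** The function $(x,s)$ is bounded and has a bounded derivative. By Arzelà–Ascoli, every sequence $t_n\to\infty$ has a subsequence along which $(x,s)(t_n+\cdot)$ converges locally uniformly on $\mathbb R$. Call any such limit a *limit solution*. It is bounded, and it solves (4), (7), as one sees from their integral form. By a diagonal argument, a limit of time shifts of a limit solution is again one.

Since $R$ is integrable, it vanishes identically on every limit solution. There (14) gives

$$\epsilon=0,\qquad \xi=y,\qquad \nabla f(y)=\nabla f(y^*),\qquad z=z^-=Ey. \tag{15}$$

So $\lambda$ is constant by (7c), and then $\dot\omega$ is constant by (7a). Being bounded, *$\omega$ is constant on every limit solution.*

Call a limit solution *settled* if $y\equiv\omega$ on it. In that case $z=E\omega$ is constant, so $\dot\mu$ is constant, and hence $\mu$ is constant too. With $\dot s=0$, equations (7) reduce to (3). Thus *on a settled limit solution, $s$ is a constant KKT point.*

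**Step 3: There is only one limit.** Let $s'$ and $s''$ be the values of $s$ on two settled limit solutions. Let $W'$ and $W''$ be (13) with $s^*=s'$ and $s^*=s''$. By Step 1, $W'-W''$ converges along the original solution, and the terms $V_i$ cancel in this difference. Along the times that produce $s'$ its limit is $-\Delta$, and along those that produce $s''$ its limit is $\Delta$, where

$$\Delta=\tfrac12\|s'-s''\|_M^2+\tfrac\delta2\|z'-z''\|_D^2 .$$

Hence $\Delta=0$ and $s'=s''$.

Now take any limit solution, with $\omega\equiv c$. By (ii), $y\to c$ along it, so a limit of its forward shifts is settled and has $\omega\equiv c$. By the uniqueness just shown, $c$ is the same for all limit solutions. Therefore $\omega\to c$ along the original solution, and (ii) gives $y\to c$.

Every limit solution is thus settled, so $s$ converges to their common KKT point. Finally, $\epsilon\to0$ by (15), which gives the limits of $\xi_i$ and $C_{il}x_i$. ∎

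### Proof of Theorem 1(b)

Fix $s^*$ and use the gains $\theta\alpha_i$ with $0<\theta\le1$. By (13), there is a constant $K$ with $\theta W(0)<K$ for all such $\theta$ and all initial data in the given bounded set.

As long as $\theta W\le K$, we have $\|\omega_i-y_i^*\|^2\le2\alpha_iK$. Input-to-state stability then bounds the norms of $y_i^*$, $\omega_i$, $y_i$ and $\xi_i$ by a number $\rho$ independent of $\theta$. The proof of Lemma 1 therefore uses $f_i$ only on the ball of radius $2\rho$ about the origin.

Let $L_i$ be a Lipschitz constant of $\nabla f_i$ on that ball, and take $\theta$ so small that $\theta\alpha_ir_iL_i<4k_i$ for all $i$. Then $\dot W\le-R\le0$ while $\theta W\le K$, so $\theta W$ never reaches $K$, and Steps 1 and 2 apply. So does Step 3, because the $\omega_i$-components of $s'$ and $s''$ also have norm at most $\rho$. ∎
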